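\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Low-rank Approximation of Linear Maps in Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
H\'eas and Herzet gave a closed form for the rank-$k$ map $M$ minimizing $\|Y-MX\|$ in the Hilbert--Schmidt norm. For every Schatten norm of order $1\le p\le4$, we give a closed-form map of rank at most $\lceil\kappa_pk\rceil$ whose error does not exceed the best rank-$k$ error. Here $\kappa_p\le5/3$ is explicit and sharp for this map, and $\kappa_2=1$, so that their theorem is the case $p=2$. For $4<p<\infty$ and data of finite rank, the same holds with $\kappa_p=p/2$, using a weight computed by convex optimization. The results apply to kernel-based and continuous dynamic mode decomposition (DMD).
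\end{abstract}

\section{Introduction}
Consider two separable Hilbert spaces $\U$ and $\V$, real or complex. Write $\mathcal B(\U,\V)$ for the bounded linear operators between them and $\mathcal B_k(\U,\V)$ for those of rank at most $k$. Given $X,Y\in\mathcal B(\U,\V)$, we study
\begin{equation}\label{eq:prob0}
\inf_{M\in\mathcal B_k(\V,\V)}\|Y-MX\|,
\end{equation}
where $\|\cdot\|$ is a Schatten norm. When $X$ is the identity, one truncated singular value decomposition (SVD) is optimal for all these norms \cite{Mirsky}. For general $X$ the solution depends on the norm, and the rank constraint prevents a direct use of convex optimization.

Two norms are well understood. In the Hilbert--Schmidt norm, the matrix problem has a closed-form solution \cite{FT,Izenman,Sondermann}, which H\'eas and Herzet \cite{HH} carried over to Hilbert spaces. Carere and Lie \cite{CL} treated the two-sided problem and showed that the solution can be an unbounded operator. In the operator norm, the matrix problem was solved by Sou and Rantzer \cite{SR} through a weighted SVD, and faster algorithms are given in \cite{KW}. Less is known for the other norms, including the nuclear norm. Wang, Li and Lim \cite{WLL} show that Mirsky's theorem fails for the two-sided problem and, in the absence of a closed form, propose an iterative scheme for matrices. General methods for rank-constrained convex minimization \cite{AS} reach the rank-$k$ optimum up to an additive tolerance by enlarging the rank. The enlargement grows with the condition number of the loss, which is unbounded for the Schatten losses of order $p\ne2$.

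We show that a small enlargement of the rank, independent of the data and of the dimensions, is enough to reach the value \eqref{eq:prob0} with no loss at all in the error. For $1\le p\le4$ the map is given by one weighted SVD, with an explicit weight depending on the root of a monotone scalar equation. In the nuclear norm, for example, rank $\lceil5k/3\rceil$ suffices. The enlargement factor tends to $1$ as $p\to2$, and for $p=2$ our theorem reduces to the main theorem of \cite{HH}. The proof rests on a sharp trace inequality (Lemma~\ref{lem:trace}): on a suitable operator interval, the increments of $C\mapsto\tr C^{p/2}$ are linear up to an error proportional to their rank.

\section{Problem Statement and Solution}
This section fixes the notation, states the problem and gives the main theorem.

\subsection{Notations}
For a compact operator $A$, we denote by $\sigma_1^A\ge\sigma_2^A\ge\cdots$ its singular values and by $\psi_i^A$ corresponding orthonormal right singular functions. For $1\le p<\infty$, the Schatten norm is
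\[
\|A\|_p=\Big(\sum_i(\sigma_i^A)^p\Big)^{1/p},
\]
and $\mathcal S_p(\U,\V)$ is the class on which it is finite \cite{Simon}. The operator norm is $\|\cdot\|_\infty$. Throughout, $s=p/2$, so that $\|A\|_p^p=\tr(AA^*)^s$. Projections are orthogonal, $\le$ is the usual order on self-adjoint operators, and $vv^*$ stands for $v\langle v,\cdot\rangle$.

The pseudo-inverse $X^\dagger$ is defined on $\ran X\oplus(\ran X)^\perp$, and $\Pi=X^\dagger X$ is the projection onto $(\ker X)^\perp$. We set
\[
Z=Y\Pi,\qquad B=Y(I-\Pi)Y^*.
\]
Thus $YY^*=B+ZZ^*$, and $B$ describes the part of $Y$ that no product $MX$ can fit.

\subsection{Optimization Problem}
Let $1\le p<\infty$, $X\in\mathcal B(\U,\V)$ and $Y\in\mathcal S_p(\U,\V)$. The optimal error at rank $k$ is
\begin{equation}\label{eq:prob1}
e_k=\inf_{M\in\mathcal B_k(\V,\V)}\|Y-MX\|_p .
\end{equation}
We look for an explicit map of rank $r$, with $r$ close to $k$, whose error is at most $e_k$. If $r\ge\rank Z$, the map $M_r^\star=YX^\dagger$ answers the question, because its residual is $Y(I-\Pi)=(Y-MX)(I-\Pi)$ for every $M$. We may therefore assume $r<\rank Z$.

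\subsection{Closed-Form Solution}
We define a weight $K_\mu$ on $\V$ for each $\mu>0$, and two constants $c_p^\pm$. For $1\le p\le4$, let
\begin{equation}\label{eq:K}
K_\mu=\mu\Big[(B^{p/2}+\mu I)^{2/p}-B\Big]^{-1},\qquad
c_p^\pm=1\pm\delta_p,\qquad \delta_p=\max_{0\le t\le1}|t^{p/2}-t|.
\end{equation}
This weight is a continuous, strictly positive function of $B$, so it is bounded and has a bounded inverse. For $p>4$ and $Z$ of finite rank, let
\begin{equation}\label{eq:K2}
K_\mu=(YT_\mu Y^*)^{p/2-1},\qquad c_p^-=1,\qquad c_p^+=p/2,
\end{equation}
where $T_\mu$ solves the finite-dimensional convex problem
\begin{equation}\label{eq:convex}
T_\mu=\argmin_{0<T\le I,\ T=I\text{ on }\ker Z}\ \frac2p\tr(YTY^*)^{p/2}-\mu\log\det T .
\end{equation}
In both cases we put $\kappa_p=c_p^+/c_p^-$. For $1\le p\le4$ we have $\delta_p\le1/4$, hence $\kappa_p\le5/3$. Some values are
\[
\kappa_1=\tfrac53,\qquad\kappa_{3/2}=\tfrac{283}{229},\qquad\kappa_2=1,\qquad\kappa_3=\tfrac{31}{23},\qquad\kappa_4=\tfrac53 .
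\]
The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{th:main}
Let $1\le p<\infty$ and $1\le r<\rank Z$. If $p>4$, assume that $Z$ has finite rank. Put $Z_\mu=K_\mu^{1/2}Z$.
\begin{enumerate}
\item[(i)] There exists $\mu>0$ such that
\begin{equation}\label{eq:mu}
(\sigma_{r+1}^{Z_\mu})^2\le\mu\le(\sigma_r^{Z_\mu})^2 .
\end{equation}
\item[(ii)] For any such $\mu$, the rank-$r$ map
\[
M_r^\star=Y\,Q_r\,X^\dagger,\qquad Q_r=\sum_{i=1}^r\psi_i^{Z_\mu}\langle\psi_i^{Z_\mu},\cdot\rangle,
\]
satisfies, for every integer $k\ge0$,
\begin{equation}\label{eq:main}
\|Y-M_r^\star X\|_p^p=\tr\big(B+Z(I-Q_r)Z^*\big)^{p/2}\le e_k^p-\mu\,(c_p^-r-c_p^+k).
\end{equation}
In particular, $\|Y-M_r^\star X\|_p\le e_k$ whenever $r\ge\kappa_pk$.
\item[(iii)] This threshold is exact. For all integers $r,k$ with $1\le r<\kappa_pk$, there are real matrices $X,Y$ with $\rank Z>r$ such that $\|Y-M_r^\star X\|_p>e_k$, for every admissible choice of $\mu$ and of the singular functions.
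\end{enumerate}
\end{theorem}

\begin{remark}[Hilbert--Schmidt and Operator Norms]\label{rem:HS}
Let $p\le4$, and let $P_r$ project onto the $r$ leading left singular functions of $Z_\mu$. Then
\begin{equation}\label{eq:left}
M_r^\star=K_\mu^{-1/2}P_rK_\mu^{1/2}\,YX^\dagger .
\end{equation}
This is the usual form of a weighted least-squares solution \cite{HH,Izenman}. What is new is the choice of the weight and the guarantee \eqref{eq:main}. For $p=2$ we have $K_\mu=I$ and $\delta_2=0$. Taking $r=k$ then gives the solution $P_kYX^\dagger$ of \cite{HH} and the error $e_k^2=\sum_{i>k}(\sigma_i^Z)^2+\|Y(I-\Pi)\|_2^2$. If instead we put $\mu=\gamma^p$ in \eqref{eq:K}, with $\gamma^2>\|B\|_\infty$, and let $p\to\infty$, then $K_\mu/\mu$ tends to the weight $(\gamma^2I-B)^{-1}$ of Sou and Rantzer \cite{SR}.
\end{remark}

\begin{remark}[Boundedness]\label{rem:bdd}
The map $M_r^\star$ is bounded if $X$ has closed range. Otherwise it can be unbounded, as already happens for $p=2$ \cite{CL}, but $M_r^\star X=YQ_r$ is always bounded. For $\eta>0$, the maps $M_{r,\eta}=YQ_rX^*(XX^*+\eta I)^{-1}$ belong to $\mathcal B_r(\V,\V)$. The self-adjoint operators $X^*(XX^*+\eta I)^{-1}X$ tend strongly to $\Pi$ as $\eta\to0$, and $Q_r$ has finite rank. Hence $M_{r,\eta}X\to M_r^\star X$ in $\mathcal S_p$. In particular, if $r>\kappa_pk$, then $M_{r,\eta}$ has error less than $e_k$ for small $\eta$.
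\end{remark}

\begin{remark}[Guarantees at Rank $k$]
Write $E_r=\|Y-M_r^\star X\|_p$. The theorem and Remark~\ref{rem:bdd} enclose the optimal error between two explicit quantities,
\[
E_{\lceil\kappa_pk\rceil}\le e_k\le E_k .
\]
Moreover, for $1\le k<\rank Z$, comparing $M_k^\star$ with the ranks $k$ and $0$ in \eqref{eq:main} gives $E_k^p-e_k^p\le(c_p^+-c_p^-)\mu k$ and $\|Y\|_p^p-E_k^p\ge c_p^-\mu k$. Therefore
\[
\|Y\|_p^p-E_k^p\ge\kappa_p^{-1}\big(\|Y\|_p^p-e_k^p\big).
\]
So for $1\le p\le4$, with no enlargement of the rank, $M_k^\star$ achieves at least $3/5$ of the best possible decrease of the loss.
\end{remark}

\begin{remark}[The Weight Is Needed]
For $p\ne2$, the unweighted solution of any fixed rank $r$ can be worse than a map of rank one. Take $X=[\,I_{r+1}\ \ 0\,]$ and $Y=[\,Z_0\ \ B^{1/2}\,]$ with $Z_0=\diag(\sqrt2,\dots,\sqrt2,1)$. The unweighted solution fits the first $r$ entries of $Z_0$, and a rank-one map can fit the last entry. If $p<2$, let $B=\diag(\ell,\dots,\ell,0)$. The two maps lower $\|Y\|_p^p$ by $r((\ell+2)^s-\ell^s)$ and by $1$. If $p>2$, let $B=\diag(0,\dots,0,\ell)$. They lower it by $r2^s$ and by $(\ell+1)^s-\ell^s$. In both cases the rank-one map is better for large $\ell$.
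\end{remark}

\section{DMD Particularizations}
We go through the settings considered in \cite{HH}. In each of them $\U$ or $\V$ is finite-dimensional, so Theorem~\ref{th:main} applies for all $1\le p<\infty$ and $M_r^\star$ is bounded. We describe the computations for $p\le4$.

\subsection{Unconstrained DMD}
If $r\ge\rank Z$, we obtain the standard DMD operator $YX^\dagger$. If the snapshots are linearly independent, then $B=0$, the weight is scalar, and $M_r^\star X$ is the truncated SVD of $Y$ for every $r$. The weight therefore matters only when $X$ has a kernel, for instance when the snapshots outnumber the state variables.

\subsection{Low-rank DMD}
For matrices, one diagonalizes $B$ once and finds $\mu$ by bisection, since $(\sigma_r^{Z_\mu})^2/\mu$ is monotone in $\mu$. At the two ends of the range, the weights are
\[
K_\mu=(2B^{1/2}+\mu I)^{-1}\quad(p=1),\qquad K_\mu=B+(B^2+\mu I)^{1/2}\quad(p=4).
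\]

\subsection{Kernel-Based DMD}
Let $\dim\U=m<\infty$ and let $\V$ be a reproducing kernel Hilbert space. The range of $\Pi$ is that of $X^*X$. By the polar decomposition, $Z^*K_\mu Z$ does not change when $Y$ is replaced by $(Y^*Y)^{1/2}$. Hence $Q_r$ is computed from the two $m\times m$ Gram matrices $X^*X$ and $Y^*Y$, and $M_r^\star=YQ_r(X^*X)^\dagger X^*$.

\subsection{Continuous DMD}
Let $\U$ be an $L^2$ space and $\V=\mathbb R^n$. Then $B=YY^*-YX^*(XX^*)^\dagger XY^*$ is the second-moment matrix of the residual of the unconstrained fit. In \eqref{eq:left}, we have $YX^\dagger=YX^*(XX^*)^\dagger$, and $P_r$ projects onto the leading eigenvectors of $K_\mu^{1/2}(YY^*-B)K_\mu^{1/2}$. Only $n\times n$ matrices are involved.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}
We need one more piece of notation. Let $Q\le\Pi$ be a projection of finite rank, and let $J$ be a self-adjoint contraction on $\U$ with $J(I-Q)=I-Q$. Then $J-I=Q(J-I)Q$, so $J$ commutes with $\Pi$ and is the identity on $\ker\Pi$. For a projection $E\le\Pi$ of finite rank, put
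\begin{equation}\label{eq:G}
C_E=YJ(I-E)JY^*=B+ZJ(I-E)JZ^*,\qquad G(E)=\tr C_0^s-\tr C_E^s .
\end{equation}
We will take $Q=Q_r$ and choose $J$ so that $G(Q_r)\ge c_p^-\mu r$, while $G(E)\le c_p^+\mu\rank E$ for every $E$. The first lemma shows that this is enough.

\begin{lemma}\label{lem:damp}
For every $M\in\mathcal B_k(\V,\V)$, there is a projection $E\le\Pi$ of rank at most $k$ such that
\[
\|Y(I-Q)\|_p^p+G(Q)\le\|Y-MX\|_p^p+G(E).
\]
\end{lemma}
\begin{proof}
Since $YJ(I-Q)=Y(I-Q)$, the left-hand side equals $\tr C_0^s$. Let $E$ project onto the range of $JX^*M^*$. This range lies in $\ran\Pi$ and has dimension at most $k$. We have $MXJ(I-E)=0$, and so
\[
\tr C_0^s-G(E)=\|YJ(I-E)\|_p^p=\|(Y-MX)J(I-E)\|_p^p\le\|Y-MX\|_p^p .\qedhere
\]
\end{proof}

Under \eqref{eq:mu} we have $\sigma_r^{Z_\mu}>0$, hence $Q_r\le\Pi$ and $Y-M_r^\star X=Y(I-Q_r)$. This gives the equality in \eqref{eq:main}.

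\subsection{A Trace Inequality}
In this subsection $1/2\le s\le2$. For $s\ne1$, let $\eps$ be the sign of $1-s$ and let $x=s^{1/(1-s)}\in(0,1)$. The point $x$ is the critical point of $t^s-t$, so that
\begin{equation}\label{eq:x}
sx^{s-1}=1,\qquad\delta_p=\eps(x^s-x)=\eps(1-s)x^s .
\end{equation}
We start with two scalar inequalities.

\begin{lemma}\label{lem:scalar}
Let $s\ne1$. For $b\ge0$, put $g=(b^s+1)^{1/s}$, $d=g-b$ and
\[
\alpha(b)=s\,d\,\frac{b^s-x^s}{b-x},\qquad
\beta(b)=d\,\frac{1-x+s(g-1)g^{s-1}}{g-x},
\]
where $\alpha(x)$ is defined by continuity. Then $\eps\alpha(b)\le\eps\le\eps\beta(b)$.
\end{lemma}
\begin{proof}
First, we treat $\alpha$. The number $a=1/s-1\in[-\frac12,1]$ has sign $\eps$. Consider the power mean
\[
A(y,z)=\Big(\int_0^1\big((1-\tau)y+\tau z\big)^a\,d\tau\Big)^{1/a}
=\Big(s\,\frac{y^{1/s}-z^{1/s}}{y-z}\Big)^{1/a}.
\]
Since $a\le1$, we have $A(y,z)\le(y+z)/2$. In particular $\xi:=x^s=A(0,1)\le1/2$. Write $b^s=\xi y$. Then $sd=A(\xi y,\xi y+1)^a$ and, because $\xi^a=s$, also $(b-x)/(b^s-x^s)=A(y,1)^a$. The inequality $\eps\alpha(b)\le\eps$ is thus equivalent to
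\begin{equation}\label{eq:means}
A(\xi y,\xi y+1)\le A(y,1).
\end{equation}
If $y\ge1$, the reverse Minkowski inequality for exponents $a\le1$, applied to $1+(y-1)\tau$, gives
\[
A(y,1)\ge1+(y-1)\xi\ge\xi y+\tfrac12\ge A(\xi y,\xi y+1).
\]
If $y<1$, the interval $[y,1]$ is obtained from $[\xi y,\xi y+1]$ by shrinking it about its midpoint and then shifting it to the right by $(\frac12-\xi)y$. Neither operation decreases the average of the increasing concave function $w\mapsto\eps w^a$. This proves \eqref{eq:means}.

Second, we treat $\beta$. By continuity we may assume $b>0$. Put $\rho=b/g\in(0,1)$, so that $1-\rho^s=g^{-s}$. Comparing $\rho^{1-s}$ with its tangent at $1$ gives $\eps(\rho^{1-s}-s-(1-s)\rho)\le0$. After multiplication by $\rho^s/(1-\rho)$, this reads
\[
\eps\,\frac{1-\rho^s}{1-\rho}\le\eps\big(s+(1-s)(1-\rho^s)\big).
\]
We multiply by $g^{s-1}$ and compare with the definition of $\beta$:
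\[
\frac{\eps}{d}\le\eps sg^{s-1}+\frac{|1-s|}{g},\qquad
\frac{\eps\beta(b)}{d}=\eps sg^{s-1}+\frac{(1-x)\,\eps(g-sg^s)}{g\,(g-x)} .
\]
It is therefore enough to show that
\begin{equation}\label{eq:g}
(1-x)\,\eps(g-sg^s)\ge|1-s|\,(g-x)\qquad\text{for }g\ge1 .
\end{equation}
The two sides agree at $g=1$. The left-hand side is convex in $g$, with slope $|1-s|(1-x)(1+s)$ at $g=1$. So \eqref{eq:g} holds provided that $x\le s/(1+s)$. If $s<1$, then $x=s\xi\le s/2\le s/(1+s)$. If $1<s\le2$, then $x=(\int_0^1\tau^{s-1}d\tau)^{1/(s-1)}\le1/2\le s/(1+s)$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $1\le p\le4$, $\mu>0$ and $W=(B^s+\mu I)^{1/s}$. Let $C,C'$ be compact operators such that $B\le C'\le C\le W$, $\tr C^s<\infty$ and $C-C'$ has finite rank. Then
\[
\big|\tr C^s-\tr (C')^s-\tr K_\mu(C-C')\big|\le\delta_p\,\mu\,\rank(C-C').
\]
\end{lemma}
\begin{proof}
Dividing $B,C',C,W$ by $\mu^{1/s}$, we may assume $\mu=1$. Adding the terms of the spectral decomposition of $C-C'$ one at a time, we may assume $C=C'+vv^*$. Put
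\[
D=W-B,\qquad u=D^{-1/2}v,\qquad\Delta=\tr C^s-\tr (C')^s .
\]
We must show that $|\Delta-\|u\|^2|\le\delta_p$. For $s=1$ we have $D=I$ and this is clear.

First, let $s=2$. Then $2BD+D^2=I=2WD-D^2$ and $0\le D\le I$. Hence
\begin{align*}
\Delta&=2\langle v,C'v\rangle+\|v\|^4\ge\|u\|^2-\langle v,Dv\rangle+\|v\|^4,\\
\Delta&=2\langle v,Cv\rangle-\|v\|^4\le\|u\|^2+\langle v,Dv\rangle-\|v\|^4,
\end{align*}
and $\langle v,Dv\rangle-\|v\|^4\le\|v\|^2-\|v\|^4\le1/4=\delta_4$. From now on $s\notin\{1,2\}$.

Second, we write $\Delta$ as an integral. For a function $h$ on $(0,\infty)$ with $th(t)\to h_\infty$ as $t\to\infty$, define, when the integral converges,
\[
\I[h]=\frac{s\sin\pi s}{\pi}\int_0^\infty\Big(h(t)-\chi\,\frac{h_\infty}{t}\Big)t^{s-1}\,dt,
\]
where $\chi=0$ if $s<1$ and $\chi=1$ if $s>1$. The functional $\I$ is linear. Since $\sin\pi s$ has sign $\eps$,
\begin{equation}\label{eq:mono}
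h\le\tilde h\ \text{ and }\ h_\infty=\tilde h_\infty\quad\Longrightarrow\quad\eps\I[h]\le\eps\I[\tilde h].
\end{equation}
Euler's integral $\int_0^\infty t^{\theta-1}(1+t)^{-1}dt=\pi/\sin\pi\theta$, valid for $0<\theta<1$, gives for $y\ge0$
\begin{equation}\label{eq:euler}
\I\Big[\frac{y}{t+y}\Big]=sy^s,\qquad\I\Big[\log\Big(1+\frac yt\Big)\Big]=y^s,
\end{equation}
the second formula following from the first by integration in $y$. Let
\[
m(t)=\langle v,(C'+t)^{-1}v\rangle,\qquad\tilde m(t)=\langle v,(C+t)^{-1}v\rangle,\qquad h(t)=\log(1+m(t)).
\]
Then $h_\infty=\|v\|^2$, and $h=-\log(1-\tilde m)$ by the Sherman--Morrison formula. The decreasingly ordered eigenvalues $\lambda_i$ of $C$ and $\lambda_i'$ of $C'$ interlace, $\lambda_{i+1}\le\lambda_i'\le\lambda_i$, and
\[
1+m(t)=\prod_i\frac{t+\lambda_i}{t+\lambda_i'},\qquad\|v\|^2=\sum_i(\lambda_i-\lambda_i').
\]
For matrices, these are the determinant and the trace of a rank-one update. They extend to compact $C'$ by finite-rank approximation, because interlacing bounds the tail $\sum_{i>N}(\lambda_i-\lambda_i')$ by $\lambda_{N+1}$. The functions $\eps\big(\log\frac{t+\lambda_i}{t+\lambda_i'}-\chi\frac{\lambda_i-\lambda_i'}{t}\big)$ are nonnegative, so we may apply \eqref{eq:euler} term by term. We obtain
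\[
\Delta=\I[h],
\]
which is a form of Krein's trace formula for rank-one perturbations (see \cite{Simon}).

Third, we bound $h$ from above. We use $\log y\le\log y_0+y/y_0-1$ with $y=1+m(t)$ and $y_0=1+x/t$, and then $(C'+t)^{-1}\le(B+t)^{-1}$. This gives
\[
h(t)\le\log\Big(1+\frac xt\Big)-\frac{x}{t+x}+\frac{t}{t+x}\,\langle v,(B+t)^{-1}v\rangle .
\]
Multiplied by $t$, the right-hand side tends to $\|v\|^2$, so \eqref{eq:mono} applies. We expand $v$ in an eigenbasis of $B$ and use \eqref{eq:euler} with
\[
\frac{t}{(t+x)(t+b)}=\frac1{b-x}\Big(\frac b{t+b}-\frac x{t+x}\Big),
\]
or its limit when $b=x$. Termwise integration is again allowed because the integrands have one sign. By \eqref{eq:x} and Lemma~\ref{lem:scalar},
\[
\eps\Delta\le\eps(1-s)x^s+\eps\langle u,\alpha(B)u\rangle\le\delta_p+\eps\|u\|^2 .
\]

Finally, we bound $h$ from below. We use the same tangent inequality with $y=1-\tilde m(t)$ and $y_0=(t+x)/(t+1)$, and then $(C+t)^{-1}\ge(W+t)^{-1}$. This gives
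\[
h(t)\ge\log\frac{t+1}{t+x}-\frac{1-x}{t+x}+\frac{t+1}{t+x}\,\langle v,(W+t)^{-1}v\rangle .
\]
Again \eqref{eq:mono} applies. We have $\I[1/(t+x)]=sx^{s-1}=1$ and
\[
\frac{t+1}{(t+x)(t+g)}=\frac1{g-x}\Big(\frac{1-x}{t+x}+\frac{g-1}{t+g}\Big).
\]
Therefore
\[
\eps\Delta\ge\eps\big(1-x^s-(1-x)\big)+\eps\langle u,\beta(B)u\rangle\ge-\delta_p+\eps\|u\|^2 .
\]
The two bounds together give $|\Delta-\|u\|^2|\le\delta_p$.
\end{proof}

\subsection{Closed-Form Solution $M_r^\star$ for $1\le p\le4$}\label{sec:closed}
First, we prove (i). The function $d_\mu(b)=(b^s+\mu)^{1/s}-b$ is continuous in $(\mu,b)$, positive, and strictly increasing in $\mu$. Uniformly for $b\in[0,\|B\|_\infty]$, it tends to $0$ as $\mu\to0$ and to $\infty$ as $\mu\to\infty$. Since $\sigma_r^Z>0$, the $r$-th singular value of $\mu^{-1/2}Z_\mu=d_\mu(B)^{-1/2}Z$ decreases continuously from $\infty$ to $0$. Where it equals $1$, condition \eqref{eq:mu} holds.

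Second, fix any $\mu$ satisfying \eqref{eq:mu}, and write $\sigma_i,\psi_i$ for the singular values and functions of $Z_\mu$. Take $Q=Q_r$ and
\[
J=I-Q_r+\sum_{i=1}^r\frac{\sqrt\mu}{\sigma_i}\,\psi_i\psi_i^* .
\]
By \eqref{eq:mu}, $J$ is a contraction, $\|Z_\mu J\|_\infty^2\le\mu$ and $\|Z_\mu JQ_r\|_2^2=\mu r$. The bound on the operator norm means that $ZJ^2Z^*\le\mu K_\mu^{-1}=W-B$. Hence the operators \eqref{eq:G} satisfy $B\le C_E\le C_0\le W$. Their difference $C_0-C_E=ZJEJZ^*$ has rank at most $\rank E$, and Lemma~\ref{lem:trace} yields
\[
\big|G(E)-\|Z_\mu JE\|_2^2\big|\le\delta_p\,\mu\rank E .
\]

Finally, this gives $G(Q_r)\ge(1-\delta_p)\mu r$, and $G(E)\le(1+\delta_p)\mu k$ whenever $\rank E\le k$. We insert these bounds in Lemma~\ref{lem:damp} and take the infimum over $M$ to obtain \eqref{eq:main}. \qed

\subsection{Solution $M_r^\star$ for $p>4$}
The log-determinant term in \eqref{eq:convex} is borrowed from Lewis' change of density \cite{CP,Lewis}. We regard $T$ as an operator on $\N=(\ker Z)^\perp$, which has dimension $n=\rank Z$, and note that $YTY^*=B+ZTZ^*$. The objective in \eqref{eq:convex} is strictly convex. It tends to infinity as $\det T\to0$, locally uniformly in $\mu>0$. So $T_\mu$ exists, is unique and depends continuously on $\mu$.

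First, we write the optimality conditions. The gradient of the objective at $T_\mu$ is $-\Lambda$, where $\Lambda=\mu T_\mu^{-1}-Z^*K_\mu Z$ on $\N$. Thus $\tr\Lambda(T-T_\mu)\le0$ for all feasible $T$. Taking $T=T_\mu-ww^*$ with small $w\in\N$, and then $T=I$, we find
\begin{equation}\label{eq:kkt}
Z_\mu^*Z_\mu=\mu T_\mu^{-1}-\Lambda\ \text{ on }\N,\qquad\Lambda\ge0,\qquad\Lambda(I-T_\mu)=0 .
\end{equation}
In particular $\Lambda$ and $T_\mu$ commute. The eigenvectors of $Z_\mu^*Z_\mu$ with eigenvalue greater than $\mu$ span $\ran(I-T_\mu)$, and those with eigenvalue at least $\mu$ span $\ker\Lambda\subseteq\N$. Put $J=T_\mu^{1/2}$ and $H=JY^*YJ$. Then $H^s=JY^*K_\mu YJ$, and so
\begin{equation}\label{eq:Hs}
\Pi H^s\Pi=JZ_\mu^*Z_\mu J=
\begin{cases}\mu I-\Lambda&\text{on }\N,\\0&\text{on }\ker Z.\end{cases}
\end{equation}

Second, we prove (i). Suppose that $T_\mu w=w$ for some unit vector $w\in\N$. By \eqref{eq:Hs} and Jensen's inequality,
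\[
\mu\ge\langle w,H^sw\rangle\ge\langle w,Hw\rangle^s=\|Zw\|^p\ge(\sigma_n^Z)^p .
\]
Hence for $\mu<(\sigma_n^Z)^p$ we have $\ran(I-T_\mu)=\N$, so that $(\sigma_r^{Z_\mu})^2>\mu$. On the other hand, $(\sigma_r^{Z_\mu})^2\le\|Y\|_\infty^p$ for all $\mu$. By continuity, $(\sigma_r^{Z_\mu})^2=\mu$ for some $\mu>0$.

Finally, fix any $\mu$ satisfying \eqref{eq:mu}. Then $\ran(I-T_\mu)\subseteq\ran Q_r\subseteq\ker\Lambda$. In particular $J(I-Q_r)=I-Q_r$, so Lemma~\ref{lem:damp} applies with $Q=Q_r$. Jensen's inequality in an eigenbasis of the compression of $H$ to $\ker E$ gives $\tr C_E^s=\tr((I-E)H(I-E))^s\le\tr(I-E)H^s$. Convexity of $C\mapsto\tr C^s$ gives $G(E)\le s\tr C_0^{s-1}(C_0-C_E)$. Together,
\[
\tr EH^s\le G(E)\le s\tr EH^s .
\]
By \eqref{eq:Hs}, we get $G(Q_r)\ge\mu r$, and $G(E)\le s\mu k$ whenever $E\le\Pi$ has rank at most $k$. Lemma~\ref{lem:damp} now gives \eqref{eq:main}. \qed

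\subsection{Sharpness of the Rank Threshold}
We prove (iii), so let $c_p^-r<c_p^+k$. If $p=2$, take $X=Y=I_k$. In the other cases we take $X=[\,I\ \ 0\,]$ and $Y=[\,Z_0\ \ B^{1/2}\,]$, where $Z_0$ and $B$ are block diagonal, with $r+1$ identical blocks of a first kind and $k$ of a second kind. We call $\|Y\|_p^p-\|Y-MX\|_p^p$ the gain of $M$. It suffices to make the gain of $M_r^\star$ arbitrarily close to $c_p^-r$, and that of some rank-$k$ map arbitrarily close to $c_p^+k$. Fix $\eta\in(0,1)$ and a large $\ell>0$.

First, let $1\le p\le4$ and $p\ne2$. Put $d=(\ell^s+1)^{1/s}-\ell$, $B_\ell=\diag(0,\ell)$ and $D_\ell=\diag(1,d)$. Let $\Theta$ be a fixed positive semidefinite $2\times2$ matrix. As $\ell\to\infty$, we have $s\ell^{s-1}d\to1$ and $d/\ell\to0$. The eigenvalues of $B_\ell+D_\ell^{1/2}\Theta D_\ell^{1/2}$ are $\Theta_{11}+O(d/\ell)$ and $\ell+d\,\Theta_{22}+O(d/\ell)$. Therefore
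\begin{equation}\label{eq:limit}
\tr\big(B_\ell+D_\ell^{1/2}\Theta D_\ell^{1/2}\big)^s-\ell^s\longrightarrow\Psi(\Theta):=\Theta_{11}^s+\Theta_{22}.
\end{equation}
Let $P$ project onto $(\sqrt x,\sqrt{1-x})$. Then $\Psi(0)=0$, $\Psi(P)=1+\eps\delta_p$ and $\Psi(I)=2$. We can thus label the two pairs $(0,P)$ and $(P,I)$ as $(P_-',P_-)$ and $(P_+',P_+)$, in some order, so that
\[
\Psi(P_\pm)-\Psi(P_\pm')=1\pm\delta_p .
\]
Both differences $P_\pm-P_\pm'$ are projections of rank one. Put
\[
\Theta_-=(P_--P_-')+(1-\eta)P_-',\qquad\Theta_+=(1-\eta)P_+ .
\]
Let every block of $B$ be $B_\ell$. Let $Z_0$ have $r+1$ blocks $D_\ell^{1/2}\Theta_-^{1/2}$ and $k$ blocks $D_\ell^{1/2}\Theta_+^{1/2}$.

For $\mu=1$, the blocks of $K_\mu^{1/2}Z_0$ are $\Theta_\pm^{1/2}$. The largest singular value is then $1$, with multiplicity $r+1$. As $d_\mu$ is strictly increasing in $\mu$, the value $\mu=1$ is the only solution of \eqref{eq:mu}. Up to an orthogonal transformation mixing the identical blocks, which does not affect the error, $Q_r$ equals $P_--P_-'$ on $r$ blocks of the first kind and vanishes elsewhere. In the residual, it replaces $\Theta_-$ by $(1-\eta)P_-'$ in these $r$ blocks. Now let $E$ equal $P_+-P_+'$ on each block of the second kind and vanish elsewhere. The rank-$k$ map $YEX^\dagger$ replaces $\Theta_+$ by $(1-\eta)P_+'$ in $k$ blocks. By \eqref{eq:limit}, as $\ell\to\infty$ and then $\eta\to0$, the two gains tend to $(1-\delta_p)r$ and $(1+\delta_p)k$.

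Second, let $p>4$. We use scalar blocks $(z,b)$ for $(Z_0,B)$. Those of the first kind are $(1,0)$. Those of the second kind are $(z,\ell)$, with $z^2(\ell+z^2)^{s-1}=1-\eta$. The diagonal matrix that solves \eqref{eq:convex} entry by entry satisfies \eqref{eq:kkt}, so by convexity it is $T_\mu$. If $\mu\ge1$, then $T_\mu=I$, and the nonzero eigenvalues of $Z_\mu^*Z_\mu$ are $1$, with multiplicity $r+1$, and $1-\eta$. If $\mu<1$, the first $r+1$ entries of $T_\mu$ equal $\mu^{1/s}$, and the corresponding eigenvalues equal $\mu^{1-1/s}>\mu$. So \eqref{eq:mu} forces $\mu=1$, and the gain of $M_r^\star$ is $r$. The rank-$k$ map that fits the blocks of the second kind gains $k((\ell+z^2)^s-\ell^s)$, which tends to $sk$ as $\ell\to\infty$ and then $\eta\to0$. \qed

\section{Conclusion}
The closed-form solution of \cite{HH} is the member $p=2$ of a family of weighted truncations. For $1\le p\le4$, the weight is an explicit function of the residual of the unconstrained fit, and rank $\lceil\kappa_pk\rceil\le\lceil5k/3\rceil$ is enough to match every map of rank $k$ in the Schatten norm of order $p$. For larger finite $p$ and data of finite rank, a convex problem supplies the weight and rank $\lceil pk/2\rceil$ is enough. These results cover low-rank, kernel-based and continuous DMD. The thresholds are exact for the maps constructed here. For $p\ne2$ we do not claim that $M_k^\star$ is a minimizer at rank $k$, nor that no other tractable construction has a smaller threshold.

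\end{document}
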